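\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\newcommand{\p}{\mathbf{p}}
\newcommand{\q}{\mathbf{q}}
\newcommand{\GP}{\mathit{GP}}
\newcommand{\In}{\mathit{In}}
\newcommand{\Lit}{\mathit{Lit}}
\newcommand{\Top}{\mathit{Top}}

\begin{document}

\title{A Short Proof of a Corrected Splitting Set Theorem\\ for Hybrid ASP}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Brik's Splitting Set Theorem for Hybrid Answer Set Programming describes the
answer sets of a program through those of a bottom program and a top program.
As printed it is false: a program with two rules refutes both implications.
Apart from a missing consistency condition, the only obstruction is a
\emph{leak}, a position of the splitting set that is created by the top. For
consistent sets without leaks we prove Brik's equivalence unchanged, from two
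identities for the one-step provability operator. When there are leaks, it
suffices to add them to the initial condition of the bottom, provided that
their times are well ordered and that rules do not read the future.
\end{abstract}

The Splitting Set Theorem of Lifschitz and Turner \cite{LT} finds the answer
sets of a logic program by solving a bottom part first and substituting the
result into the rest. Hybrid ASP, due to Brik and Remmel \cite{BR}, attaches
literals to generalized positions, which rules can create by calling external
algorithms. Brik \cite[Theorem~1]{Brik} stated a Splitting Set Theorem for this
language. His sketch is the only earlier argument for it that we know. It calls
for six inductions, one for each inclusion in three equalities, which transfer
derivations from one program to another.

That statement cannot be proved as printed, because it is false (Example~1).
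A bottom rule depends on the literals in its body, and also on the existence of
its positions. The definition of a splitting set allows the top to create those
positions. We call such a position a leak. Theorem~1 proves Brik's equivalence
for every program, every splitting set and every consistent set without leaks.
There is no restriction on time or cardinality, and the splitting sets used in
the application in \cite{Brik} never produce leaks. Theorem~2 allows leaks at
the cost of changing one initial condition. It assumes that the times of the
leaks are well ordered and that rules do not read the future, as is the case
for the discrete-time programs of \cite[Section~3]{Brik}.

The proof of Theorem~1 compares a single step of the provability operator with
a single step for the top and for the bottom. This gives two identities, and
iterating them proves both implications together. No earlier splitting theorem
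is used. The idea of splitting the operator is due to Vennekens, Gilis and
Denecker \cite[Section~3.2]{VGD}. Their hypothesis is that the lower part of
the operator's value depends only on the lower part of its argument. In Hybrid
ASP this can fail, and our contribution is to identify when it holds along the
iteration.

Section~1 recalls the definitions. Section~2 gives the counterexample and
proves Theorems~1 and~2. Section~3 treats a class of splitting sets that never
produce leaks and obtains a Splitting Sequence Theorem for them. Section~4
concludes.

\section{Review of Splitting and of Hybrid ASP}

In ordinary ASP, a set $U$ of literals splits a program if every rule with head
in $U$ has all its literals in $U$. These rules form the bottom. The theorem of
\cite{LT} says that a consistent set $M$ is an answer set iff $M\cap U$ is an
answer set of the bottom and $M\setminus U$ is an answer set of the other rules,
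partially evaluated by $M\cap U$.

For Hybrid ASP we use the semantics of \cite[Section~1]{Brik}. Let $\Lit$ be
the set of classical literals and $S$ the set of \emph{(generalized) positions}.
Each $\p\in S$ has a time $t(\p)$. For a set of pairs $N\subseteq\Lit\times S$
and an \emph{initial condition} $I\subseteq S$, let $\GP(N)$ be the set of
positions occurring in $N$, and let $\GP_I(N)=\GP(N)\cup I$. The set $N$ is
\emph{consistent} if it never contains both $(a,\p)$ and $(\neg a,\p)$. We
abbreviate ``with initial condition'' to w.i.c.

A \emph{block} $B$ is a finite, possibly empty, list of literals, some of them
preceded by \emph{not}. Those preceded by \emph{not} form $B^-$ and the others
form $B^+$. A \emph{program} is a set of rules of the two forms
\[
a \mathrel{:\!-} B_1;\dots;B_n : O,A \quad\text{(advancing)},\qquad
a \mathrel{:\!-} B_1;\dots;B_n : O,H \quad\text{(stationary)},
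\]
where $a$ is a literal and $O\subseteq S^n$ is the \emph{constraint set}. In an
advancing rule the times increase along each tuple of $O$, and $A$ maps the
tuple to a set of positions strictly later than all its entries. In a
stationary rule $H$ maps tuples to truth values.

It is convenient to treat separately each way of applying a rule. An
\emph{instance} $g$ of a rule is given by a tuple $(\p_1,\dots,\p_n)\in O$ and
a \emph{target} $\q$. For an advancing rule we require
$\q\in A(\p_1,\dots,\p_n)$. For a stationary rule we require that
$H(\p_1,\dots,\p_n)$ be true and that $\q=\p_n$. The \emph{head} of $g$ is
$(a,\q)$. Its inputs, positive body and negative body are the finite sets
\[
\In(g)=\{\p_1,\dots,\p_n\},\qquad
g^+=\bigcup_i B_i^+\times\{\p_i\},\qquad
g^-=\bigcup_i B_i^-\times\{\p_i\}.
\]
We identify instances of the same kind that have the same head, inputs and
bodies.

Fix a program $P$, a set of pairs $M$ and an initial condition $I$. The reduct
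$P^{M,I}$ keeps, without their negative bodies, exactly the instances $g$, with
target $\q$, for which
\begin{equation}\label{keep}
g^-\cap M=\emptyset \quad\text{and}\quad \In(g)\cup\{\q\}\subseteq\GP_I(M).
\end{equation}
We say that $g$ \emph{fires} at a set $N$ if \eqref{keep} holds and
\begin{equation}\label{fire}
g^+\subseteq N \quad\text{and}\quad \In(g)\subseteq\GP_I(N).
\end{equation}
The \emph{operator of} $(P,M,I)$ is the one-step provability operator
$T=T[P^{M,I},I]$ of the reduct. It adds to $N$ the heads of all instances that
fire at $N$. Write $T^\omega(N)=\bigcup_{k\ge0}T^k(N)$. Since $T$ is monotone
and the sets $g^+$ and $\In(g)$ are finite, $T^\omega(N)$ is the least fixed
point of $T$ containing $N$. The set $M$ is an \emph{answer set} of $P$ w.i.c.\
$I$ if it is consistent and $T^\omega(\emptyset)=M$.

\section{The Corrected Splitting Set Theorem for Hybrid ASP}

A set $U\subseteq\Lit\times S$ is a \emph{splitting set} of $P$ w.i.c.\ $J$ if
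every instance $g$ with head in $U$ satisfies
\[
g^+\cup g^-\subseteq U \quad\text{and}\quad \In(g)\subseteq\GP_J(U).
\]
Brik imposes this also on the tuples of a stationary rule that $H$ rejects. So
all his splitting sets are covered. Our examples satisfy his definition as well.

The programs into which $P$ is split are those of \cite[Section~2]{Brik}. By
shrinking constraint sets and the values of advancing algorithms, each rule is
divided according to whether the head of an instance lies in $U$. The
\emph{bottom} $b_U(P)$ has exactly the instances of $P$ with head in $U$. The
other instances are those of the program $R$ written there as
$(P\setminus\mathit{Rules}_b(U,P))\cup\operatorname{Rem}(U,P)$. For
$X\subseteq U$, the \emph{top} is $\Top_U(P,X)=\epsilon_U(R,X)$, the result of
partially evaluating $R$ by $X$, one tuple at a time. Its instances are
obtained as follows. Take the instances $g$ of $P$ with head outside $U$ such
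that
\begin{equation}\label{eval}
g^+\cap U\subseteq X \quad\text{and}\quad g^-\cap X=\emptyset,
\end{equation}
and replace $g^+$ and $g^-$ by $g^+\setminus U$ and $g^-\setminus U$. The kind,
head and inputs of $g$ do not change.

Given a set of pairs $M$, we write
\[
X=M\cap U,\qquad Y=M\setminus U,\qquad Q=\Top_U(P,X),\qquad L=\GP_J(X).
\]
Theorem~1 of \cite{Brik} asserts the following for every splitting set $U$ and
every $M$.

\begin{quote}
$(\ast)$\quad $M$ is an answer set of $P$ w.i.c.\ $J$ iff $X$ is an answer set
of $b_U(P)$ w.i.c.\ $J$ and $Y$ is an answer set of $Q$ w.i.c.\ $L$.
\end{quote}

As in \cite{LT}, one has to assume that $M$ is consistent, since otherwise the
bottom could derive $(a,\p)$ and the top $(\neg a,\p)$. This does not suffice.

\medskip\noindent\textbf{Example 1.}
Let $S=\{\p,\q\}$ with $t(\p)=0$ and $t(\q)=1$. Let $J=\{\p\}$ and
$U=\{(a,\q)\}$. The program $P$ has two rules, each with a single empty block:
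\begin{itemize}
\item an advancing rule $r$ with head $b$, constraint set $\{\p\}$ and
$A(\p)=\{\q\}$;
\item a stationary rule $s$ with head $a$, constraint set $\{\q\}$ and $H$
always true.
\end{itemize}
Then $U$ is a splitting set, with bottom $\{s\}$ and top $\{r\}$. As
$\q\notin J$, the rule $s$ does not fire at $\emptyset$. So the only answer set
of the bottom w.i.c.\ $J$ is $\emptyset$.

The set $M=\{(a,\q),(b,\q)\}$ is an answer set of $P$, since $r$ fires and then
$s$ fires. But $X\ne\emptyset$, so ``only if'' fails in $(\ast)$. For
$M=\{(b,\q)\}$, the sets $X=\emptyset$ and $Y=M$ are answer sets of the bottom
and the top. But $s$ fires at $M$ and its head is not in $M$, so ``if'' fails
too.

\medskip
In both cases the top creates a position that the bottom uses. Call
$\q\in\GP(U)\setminus J$ a \emph{leak} of $M$ if it is the target of an
advancing instance of $P$ that fires at $M$ and has its head in $Y$. Here
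firing refers to $(P,M,J)$, so it just means that $M$ satisfies the body.

We need one observation, an analogue for positions of the familiar fact that
answer sets are supported.

\medskip\noindent\textbf{Lemma 1.}
\emph{Let $T$ be the operator of $(P,M,I)$ and let $N=T^k(\emptyset)$, where
$k\le\omega$. Every $\q\in\GP(N)\setminus I$ is the target of an advancing
instance that fires at $N$ and has its head in $N$.}

\smallskip\noindent\emph{Proof.}
Take an instance that adds a pair with position $\q$ at the earliest possible
step. By \eqref{fire}, $\q$ is not one of its inputs, so it is advancing. Its
head is in $N$, and it still fires at $N$. \hfill$\square$

\medskip\noindent\textbf{Theorem 1.}
\emph{(The Splitting Set Theorem without leaks.) Let $U$ be a splitting set of
a Hybrid ASP program $P$ w.i.c.\ $J$, and let $M\subseteq\Lit\times S$ be
consistent and have no leaks. Then $M$ is an answer set of $P$ w.i.c.\ $J$ iff
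$X=M\cap U$ is an answer set of $b_U(P)$ w.i.c.\ $J$ and $Y=M\setminus U$ is an
answer set of $\Top_U(P,X)$ w.i.c.\ $\GP_J(X)$.}

\smallskip\noindent\emph{Proof.}
Let $T$, $T_b$ and $T_Q$ be the operators of $(P,M,J)$, $(b_U(P),X,J)$ and
$(Q,Y,L)$, and put $W=T^\omega(\emptyset)$. Since $M$, $X$ and $Y$ are
consistent, we have to show that $W=M$ iff $T_b^\omega(\emptyset)=X$ and
$T_Q^\omega(\emptyset)=Y$.

\smallskip
\emph{The top.} Let $Z$ be disjoint from $U$. We have
$\GP_J(X\cup Z)=\GP_L(Z)$ and $\GP_J(M)=\GP_L(Y)$. So an instance of $P$ with
head outside $U$ fires at $X\cup Z$ iff it satisfies \eqref{eval} and the
resulting instance of $Q$ fires at $Z$. Hence
\begin{equation}\label{top}
T(X\cup Z)\setminus U=T_Q(Z).
\end{equation}
Suppose that $W\cap U=X$. Then $W=T^\omega(X)$, and each $T^k(X)$ meets $U$ in
$X$ because it lies between $X$ and $W$. Iterating \eqref{top} gives
$T^k(X)=X\cup T_Q^k(\emptyset)$, and so $W\setminus U=T_Q^\omega(\emptyset)$.
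Thus $W=M$ iff $W\cap U=X$ and $T_Q^\omega(\emptyset)=Y$. We may therefore
assume $T_Q^\omega(\emptyset)=Y$, and it remains to prove
\begin{equation}\label{goal}
W\cap U=X \iff T_b^\omega(\emptyset)=X.
\end{equation}

\emph{The bottom.} Call $N$ \emph{safe} if
$\GP_J(N)\cap\GP_J(U)=\GP_J(N\cap U)$. The inclusion $\supseteq$ always holds.
An instance with head in $U$ has its body in $U$, and its inputs and target in
$\GP_J(U)$. So if $M$ and $N$ are safe, replacing them by $X$ and $N\cap U$
does not affect \eqref{keep} and \eqref{fire} for this instance. Hence
\begin{equation}\label{bottom}
T(N)\cap U=T_b(N\cap U)\qquad\text{if $M$ and $N$ are safe.}
\end{equation}

The set $M$ is safe. Indeed, let $\q\in\GP_J(M)\setminus\GP_J(X)$, that is,
$\q\in\GP(Y)\setminus L$. By Lemma~1 for $T_Q$, it is the target of an
advancing instance of $Q$ that fires at $Y$ and has its head in $Y$. The
corresponding instance of $P$ fires at $M$. As $\q$ is not a leak,
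$\q\notin\GP_J(U)$.

Now assume either side of \eqref{goal}. Then $T(M)=M$: the left side gives
$M=W$, and the right side gives $T(M)=T_b(X)\cup T_Q(Y)=M$ by \eqref{top} and
\eqref{bottom}. So each $N=T^k(\emptyset)$ is contained in $M$. By Lemma~1, a
position in $(\GP(N)\cap\GP(U))\setminus J$ is the target of an advancing
instance that fires at $N$, hence at $M$, and has its head in $N$. As there are
no leaks, this head lies in $N\cap U$. Thus $N$ is safe. Iterating
\eqref{bottom} gives $T^k(\emptyset)\cap U=T_b^k(\emptyset)$ for all $k$. Hence
$W\cap U=T_b^\omega(\emptyset)$, and the other side of \eqref{goal} follows.
\hfill$\square$

\medskip
We turn to sets that do have leaks. Say that $P$ \emph{looks backward} if no
input of an instance is later than its target. For advancing rules this is part
of the definition. For stationary rules it is the intended reading in
\cite{Brik}, on which Section~3 of that paper relies.

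\medskip\noindent\textbf{Theorem 2.}
\emph{(The Splitting Set Theorem with leaks.) Let $P$ look backward, let $U$ be
a splitting set of $P$ w.i.c.\ $J$, and let $M$ be consistent. Let $K$ be the
set of leaks of $M$, and suppose that their times form a well-ordered set. Then
$M$ is an answer set of $P$ w.i.c.\ $J$ iff $X$ is an answer set of $b_U(P)$
w.i.c.\ $J\cup K$ and $Y$ is an answer set of $\Top_U(P,X)$ w.i.c.\
$\GP_J(X)$.}

\medskip
We reduce this to Theorem~1 by declaring the leaks to be initial positions.
The next lemma justifies that step. Deriving stability from well-founded
support is in the spirit of Fages \cite{Fages}.

\medskip\noindent\textbf{Lemma 2.}
\emph{Let $P$ look backward, and let the times of $K\subseteq\GP(M)$ form a
well-ordered set. Suppose that each position in $K$ is the target of an
advancing instance that fires at $M$ for $(P,M,I)$. Then $M$ is an answer set
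of $P$ w.i.c.\ $I$ iff it is one w.i.c.\ $I\cup K$.}

\smallskip\noindent\emph{Proof.}
Let $T$ and $T_K$ be the operators of $(P,M,I)$ and $(P,M,I\cup K)$, with least
fixed points $W$ and $W_K$. Since $K\subseteq\GP(M)$, condition \eqref{keep} is
the same for both. So $T(N)\subseteq T_K(N)$, with equality if
$K\subseteq\GP_I(N)$. Hence $W\subseteq W_K$, with equality if
$K\subseteq\GP_I(W)$. In particular, $W=M$ implies $W_K=M$.

Conversely, let $W_K=M$. It suffices to show that $K\subseteq\GP_I(W)$. If this
fails, choose $\q\in K\setminus\GP_I(W)$ with least time $\tau$. Call an
instance \emph{early} if all its inputs have time less than $\tau$. We show by
induction on $k$ that an early instance that fires for $T_K$ at
$T_K^k(\emptyset)$ fires for $T$ at $W$. Since $P$ looks backward, every pair
in $T_K^k(\emptyset)$ with time less than $\tau$ is the head of an early
instance that fired at a previous stage. By induction the pair lies in
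$T(W)=W$. Every position in $K$ with time less than $\tau$ lies in $\GP_I(W)$,
by the choice of $\q$. These two facts give \eqref{fire} for $T$ at $W$, which
completes the induction.

The given advancing instance with target $\q$ is early. It fires for $T_K$ at
$M=W_K$, hence at some finite stage. So its head is in $W$, contrary to the
choice of $\q$. \hfill$\square$

\medskip\noindent\emph{Proof of Theorem 2.}
The set $U$ is also a splitting set w.i.c.\ $J\cup K$, with the same bottom and
top. As $K\subseteq\GP(Y)$, the same instances fire at $M$ as before, so $M$ has
no leaks w.i.c.\ $J\cup K$. By Theorem~1, $M$ is an answer set of $P$ w.i.c.\
$J\cup K$ iff $X$ is an answer set of $b_U(P)$ w.i.c.\ $J\cup K$ and $Y$ is an
answer set of $Q$ w.i.c.\ $L\cup K$. Lemma~2 for $(P,M,J)$ removes $K$ from the
first of these three statements. The program $Q$ looks backward, and each
instance witnessing a leak gives an advancing instance of $Q$ that fires at
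$Y$. So Lemma~2 for $(Q,Y,L)$ removes $K$ from the third. \hfill$\square$

\medskip
The well-ordering hypothesis cannot be omitted. The following example is
analogous to one over the integers in \cite[Section~3.2]{VGD}.

\medskip\noindent\textbf{Example 2.}
Let $S=\{\q_1,\q_2,\dots\}$ with $t(\q_k)=1/k$, let $J=\emptyset$, and let
$U=\{a\}\times S$. Take a stationary rule with an empty block that derives $a$
at each position, and an advancing rule with body $a$ and head $b$ that sends
each $\q_{k+1}$ to $\q_k$. For $M=\{a,b\}\times S$ we have $K=L=S$, and $X$ and
$Y$ are answer sets of the bottom and the top w.i.c.\ $S$. But $M$ is not an
answer set of $P$ w.i.c.\ $J$, since nothing fires at $\emptyset$.

\section{An Application: Splitting Between States}

The programs considered in \cite[Section~3]{Brik} have times $k\Delta t$ with
$k\in\mathbb{N}$. These times are well ordered, so for such programs, if they
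look backward, Theorem~2 applies to every splitting set and every consistent
$M$. The splitting sets actually used there are the time slices
$\Lit\times\{\p: t(\p)\le i\Delta t\}$, and for them Theorem~1 is enough. More
generally, call $U$ \emph{saturated} if $\Lit\times\{\q\}\subseteq U$ for every
$\q\in\GP(U)\setminus J$.

\medskip\noindent\textbf{Corollary.}
\emph{If $U$ is saturated, then $(\ast)$ holds for every program that $U$ splits
w.i.c.\ $J$ and every consistent $M$. The converse is true if every position
outside $J$ is later than some position in $J$.}

\smallskip\noindent\emph{Proof.}
If $U$ is saturated, no pair outside $U$ has its position in
$\GP(U)\setminus J$. So there are no leaks, and Theorem~1 applies. If $U$ is not
saturated, choose $\q\notin J$ and literals $a,b$ with $(a,\q)\in U$ and
$(b,\q)\notin U$. Choose $\p\in J$ earlier than $\q$. Then $U$ splits the
program $\{r,s\}$ of Example~1, and $(\ast)$ fails for $M=\{(b,\q)\}$ as it did
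there. \hfill$\square$

\medskip
Under that assumption on $J$, then, no weaker condition on $U$ and $J$ alone
guarantees Brik's equivalence. For saturated sets we also recover his Splitting
Sequence Theorem \cite[Theorem~2]{Brik}.

\medskip\noindent\textbf{Theorem 3.}
\emph{(The Splitting Sequence Theorem for saturated sets.) Let
$\langle U_\alpha\rangle_{\alpha<\mu}$ be an increasing sequence of saturated
splitting sets of $P$ w.i.c.\ $J$, with union $\Lit\times S$ and with
$U_\lambda=\bigcup_{\alpha<\lambda}U_\alpha$ for limit $\lambda<\mu$. Let $M$ be
consistent, and put $M_\alpha=M\cap U_\alpha$ and $P_\alpha=b_{U_\alpha}(P)$.
Then $M$ is an answer set of $P$ w.i.c.\ $J$ iff}
\begin{itemize}
\item \emph{$M_0$ is an answer set of $P_0$ w.i.c.\ $J$, and}
\item \emph{whenever $\alpha+1<\mu$, the set $M_{\alpha+1}\setminus U_\alpha$ is
an answer set of $\Top_{U_\alpha}(P_{\alpha+1},M_\alpha)$ w.i.c.\
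$\GP_J(M_\alpha)$.}
\end{itemize}
\emph{In that case every $M_\alpha$ is an answer set of $P_\alpha$ w.i.c.\ $J$.}

\smallskip\noindent\emph{Proof.}
The set $U_\alpha$ splits both $P$ and $P_{\alpha+1}$, and in both cases the
bottom has the instances of $P_\alpha$. If $M$ is an answer set, the Corollary
for $P$ shows that every $M_\alpha$ is an answer set of $P_\alpha$. The
Corollary for $P_{\alpha+1}$ then gives the second condition.

Conversely, assume the two conditions. If $\mu$ is a limit, append
$U_\mu=\Lit\times S$, so that in every case the sequence ends with
$\Lit\times S$. It suffices to show by induction that each $M_\alpha$ is an
answer set of $P_\alpha$ w.i.c.\ $J$. The case $\alpha=0$ is given, and the
Corollary gives the successor step. Let $\lambda$ be a limit, and write
$T_\alpha$ for the operator of $(P_\alpha,M_\alpha,J)$. An instance that fires
for $T_\lambda$ at $M_\lambda$ involves finitely many pairs and positions. So it
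fires for $T_\alpha$ at $M_\alpha$ for some $\alpha<\lambda$, and its head is in
$M_\alpha$. Thus $T_\lambda(M_\lambda)=M_\lambda$. For $\alpha<\lambda$, an
instance of $P_\alpha$ has its negative body in $U_\alpha$, so \eqref{keep} for
$M_\alpha$ implies \eqref{keep} for $M_\lambda$. Hence
$M_\alpha=T_\alpha^\omega(\emptyset)\subseteq T_\lambda^\omega(\emptyset)$.
Therefore $M_\lambda$ is the least fixed point of $T_\lambda$.
\hfill$\square$

\section{Conclusion}

For a consistent set, Brik's equivalence can fail only through a leak. In the
absence of leaks it follows from the identities \eqref{top} and \eqref{bottom},
together with the fact that only advancing rules create positions. When the
program looks backward and the times of the leaks are well ordered, the
equivalence is restored by giving the leaks to the bottom as initial positions.

\end{document}
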